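# On the Limits of Next-Token Generation: Hallucination or Total Mode Collapse

Claude

*Autonomous unpublished manuscript*

## Abstract

A language model should produce only valid strings, and it should produce many of them. Kalavasis, Mehrotra, and Velegkas [KMV25, STOC] proved that a next-token predictor that does not hallucinate must, in general, miss part of the target language. Later work gave similar bounds for arbitrary generators, suggesting that writing token by token has no cost of its own. We ask how far the lower bound can be pushed for next-token predictors.

It can be pushed from missing *some* string to missing *all but finitely many*. We construct a collection of polynomial-time languages, each the exact support of a next-token predictor, on which general samplers achieve consistency and exact breadth at an exponential rate. Yet every computable, consistent way of training next-token predictors yields, for some data distribution and infinitely many sample sizes, a model of finite support with probability close to one.

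For collections closed under prompting, we characterize this collapse: it is avoidable exactly when dead ends have computably bounded length. It is avoidable for the context-free languages, but not for the regular languages together with one two-counter language.

Finally, the obstruction survives hidden reasoning, beam search, and backtracking. In open-ended generation, any constant number of beams or backtracks allows the success probability to be driven arbitrarily close to zero on our collection. Any computable budget tending to infinity restores an exponential rate.

## 1 Introduction

Modern language models write from left to right, and a token that has been emitted stays in the output. The theory of learning from positive examples, which begins with Gold [Gol67] and Angluin [Ang80], abstracts this feature away. In this theory, Kleinberg and Mullainathan [KM24] showed that one can learn to generate unseen strings from any countable collection of infinite languages, using only membership queries to the collection.

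Kalavasis, Mehrotra, and Velegkas [KMV25] studied the statistical version of the problem and brought next-token prediction into it. They defined *token-by-token generators* and proved that, on a non-identifiable collection, such generators cannot be both *consistent* (output only unseen strings of the target) and have *breadth* (be able to output all of them). They also showed that, with no restriction on its form, a trained generator can always be consistent and have infinitely many outputs.

Their lower bound is compatible with a next-token predictor that misses a single string. Their upper bound does not produce a next-token predictor with infinitely many outputs. Subsequent lower bounds [CP24, KMV24] apply to all generators alike, so they leave this gap open.

> *How much of a language can a token-by-token generator cover without hallucinating?*

### 1.1 Informal Results

#### 1.1.1 Setup and Definitions

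Languages are infinite sets of binary strings. The target $K$ belongs to a known collection $\mathcal L=\{L_1,L_2,\dots\}$, and a distribution $\mathcal P$ is *valid* for $K$ if its support is $K$. A *generating algorithm* is a possibly randomized Turing machine that receives a sample $S$ of $n$ i.i.d. draws from $\mathcal P$ and outputs the program of a generator $G_n$. The most general generators are *samplers*: randomized machines that output a string with probability one.

**Definition 1 (Token-by-Token Generator [KMV25]).** A token-by-token generator repeatedly calls a randomized machine that halts on every input and every coin sequence. Each call reads the tokens emitted so far and a private state, updates the state, and emits either a token or the end-of-string symbol EOS. Being a sampler, the generator must emit EOS with probability one.

There is no bound on the time spent per token.

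**Definition 2 (Consistency and Total Collapse).** A *consistent token-by-token algorithm* is one such that, for every valid $\mathcal P$, with probability tending to one, $G_n$ is a token-by-token generator and $\operatorname{supp}(G_n)\subseteq K\setminus S$. It *collapses totally* on $K$ if some $\mathcal P$ valid for $K$ satisfies
$$\limsup_{n\to\infty}\ \Pr[\operatorname{supp}(G_n)\text{ is finite}]=1 .$$

Write $\operatorname{pref}(L)$ for the set of prefixes of strings in $L$.

**Definition 3 (Effective Collection).** A collection is *effective* if both "$x\in L_i$" and "$x\in\operatorname{pref}(L_i)$" are decidable given $i$ and $x$.

In an effective collection, one can compute from $i$ a token-by-token generator whose support is exactly $L_i$ (Lemma 2.1). Our lower bounds are therefore about learning, and not about expressive power.

#### 1.1.2 Main Results

**Informal Theorem 1 (see Theorem 3.4).** *There is a polynomial-time effective collection $\mathcal L^\star$ on which the best guarantees for consistent algorithms are as follows.*

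| Type of generator | Unseen target strings covered |
|---|---|
| Arbitrary sampler | All |
| Sampler with a decider for its support | All but finitely many |
| Token-by-token generator | Only finitely many, for infinitely many $n$ |

The middle row is the class to which the proof of [KMV25, Theorem 3.3] applies. That theorem is thus nearly tight on $\mathcal L^\star$ for the class as a whole, and very far from tight for next-token predictors. In the last row, "finitely many" cannot be improved to "boundedly many," nor "infinitely many $n$" to "all large $n$," on any effective collection (Theorem 3.3).

Next, we identify the cause of the collapse. Call a prefix a *dead end* if only finitely many strings of the language begin with it.

**Informal Theorem 2 (see Theorem 3.1).** *Let $\mathcal L$ be effective and closed under prompting. If dead ends have computably bounded length, then token-by-token generation with infinite support is possible at an exponential rate. Otherwise, every consistent token-by-token algorithm collapses totally.*

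The boundary already appears among familiar automata.

**Informal Theorem 3 (see Theorem 3.2).** *Total collapse is avoidable for the context-free languages. For the regular languages together with one real-time two-counter language, avoiding it is exactly as hard as the halting problem.*

### 1.2 Technical Overview

**A Natural Strategy.** One could try to follow [KMV25] and turn the generator into an identifier by deciding membership in its support. This cannot work, since consistency with an infinite decidable support is always achievable (Lemma 2.2). We need a further property of next-token generation.

*A. Commitments Are Observable.* Consider the statement "all but finitely many outputs of $G$ begin with $u$." A decider for the support does not suffice to verify it. For a token-by-token generator, however, it has a finite certificate: the list of possible first $\ell$ tokens, for a large enough $\ell$. When the statement holds, we say that $G$ *commits* to $u$.

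*B. Commitments Reveal Dead Ends.* Suppose the data from $K$ also fit a sublanguage whose long strings all begin with $u$. Consistency then forces the algorithm to commit to $u$. If $u$ is a dead end of $K$, only finitely many valid outputs remain. An algorithm that avoids collapse must therefore know which prefixes are dead ends, and we can read this knowledge off its commitments. A sampler has no such difficulty, because it can choose the length of its output before choosing the first token.

*C. A Stack of Commitments.* To build $\mathcal L^\star$, we offer the algorithm a stack of nested sublanguages. Whenever it is seen to put too much weight on one of them, we turn that branch into a dead end of the larger languages. The deepest language that is never discarded becomes the target.

### 1.3 Additional Results with Relaxations of Token-by-Token Generation

The results above, like those of [KMV25], count any invalid string in the support as a failure. They also use the fact that every step emits a visible token. With one invisible "pause" token, a generator could simulate any sampler and achieve exact breadth on $\mathcal L^\star$.

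Neither feature matters when the reader, and not the model, decides when the text ends. In this open-ended setting, we let the model think without limit between tokens and keep up to $k$ drafts, as in beam search or backtracking. We ask only for a decent probability that some draft stays valid forever.

**Informal Theorem 4 (see Theorems 3.5 and 3.6).** *For every $d$, there is a subcollection of $\mathcal L^\star$ on which the optimal success probability with $k$ drafts is exactly $\min\{1,k/d\}$. On $\mathcal L^\star$ itself, vanishing error requires unboundedly many drafts, even for a single fixed distribution. Any computable number of drafts tending to infinity suffices.*

### 1.4 Takeaways, Discussion, and Open Problems

The way a generator emits its output can decide whether it learns an entire language or a finite part of it. This is so even when the data are valid and the correct model is among the candidates. Our lower bounds are worst-case and rely on the training algorithm being computable. Some restriction of this kind is necessary, since a halting oracle removes the collapse.

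**Open Question 1.** Which effective collections force total collapse when closure under prompting is not assumed?

**Open Question 2.** For polynomial-time training and decoding, how soon after the start of the output can a failure be forced?

### 1.5 Further Related Works

**Breadth.** Charikar and Pabbaraju [CP24] and Kalavasis, Mehrotra, and Velegkas [KMV24] characterize several notions of breadth by tell-tale conditions. The collection $\mathcal L^\star$ has tell-tales, so their lower bounds do not apply to it. The density guarantees of Kleinberg and Wei [KW25] for outputs accumulated over all rounds do not address the support of one trained token-by-token model.

**Computational Barriers.** The closest lower bound is due to Racca, Valko, and Sanyal [RVS26, Theorem 7.1]. They show that no deterministic algorithm using only membership queries can, for all countable collections, eventually output the *index* of a sublanguage of the target. In an effective collection, such an index yields a token-by-token generator of infinite support, so our results imply theirs for computable algorithms (see Remark 1). We also allow randomization, prefix queries, and supports that are not members of the collection.

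Lin et al. [LJL+21] and Arnon et al. [ABL+26] exhibit distributions that restricted autoregressive models cannot represent or sample. In our setting, every target language is representable.

**Techniques.** Our upper bounds build on the critical languages of [KM24]. The first row of the table is essentially known: Baliga, Case, and Jain [BCJ99] showed that tell-tales suffice for learning enumerators of the target. We use locking sequences [BB75], Angluin's passage from enumerations to distributions [Ang88], Dekker's true stages [Dek54], and movable markers [Soa87]. The nested construction and the ratio $k/d$ are inspired by hierarchies for team, probabilistic, and list identification [Smi82, Pit89, CPT25].

## 2 Model and Preliminaries

**Notation.** We write $u\preceq x$ if $u$ is a prefix of $x$. Two strings are *comparable* if one is a prefix of the other. "First" refers to the order by length and then lexicographically, and "c.e." means computably enumerable. A guarantee holds *at an exponential rate* if, for every valid $\mathcal P$, it fails with probability at most $Ce^{-cn}$, where $C,c>0$ may depend on $\mathcal P$. A *tell-tale* for $K$ is a finite subset of $K$ contained in no $L\in\mathcal L$ with $L\subsetneq K$ [Ang80]. We do not require tell-tales to be computable.

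**Lemma 2.1.** *From deciders for a nonempty set $B$ and for $\operatorname{pref}(B)$, one can compute a token-by-token generator with support $B$. In an effective collection, this applies to $B=L_i\setminus S$ for every finite $S$.*

*Proof.* At prefix $p$, flip a coin. On heads, store the first extension of $p$ in $B$ and use the remaining steps to finish it. On tails, make a random allowed move, giving each positive probability. A token $a$ is allowed if $pa\in\operatorname{pref}(B)$, and EOS is allowed if $p\in B$. This generator stops almost surely and has support $B$.

For the second claim, take $m\ge |p|$ larger than all lengths in $S$. Then $p\in\operatorname{pref}(L_i\setminus S)$ if and only if $p$ has an extension of length less than $m$ in $L_i\setminus S$, or one of length $m$ in $\operatorname{pref}(L_i)$. ∎

**Good Samples.** For a sample $S$ of size $n$, define
$$V=\{i\le n: S\subseteq L_i\},\qquad I_j=\bigcap_{i\in V,\ i\le j}L_i\quad (j\in V).$$
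Our algorithms return a fixed trivial generator when $V=\emptyset$, and we ignore this case below.

Fix $z$ with $L_z=K$. For each $i<z$ with $K\not\subseteq L_i$, fix a string in $K\setminus L_i$. If $K$ has a tell-tale, fix one. Call $S$ *good* if $n\ge z$ and $S$ contains these finitely many strings. Each has positive mass, so $S$ is good at an exponential rate, as in [KMV25, Section 5.2]. On a good sample,
$$z\in V,\qquad I_z=K,\qquad I_j\subseteq K\ \text{ for all } j\in V \text{ with } j\ge z. \tag{1}$$

For $0\le m\le\infty$, let $j_m$ be the largest $j\in V$ such that $L_j$ and $I_j$ agree on strings of length at most $m$. It exists because $\min V$ qualifies. Put
$$D=\{x\notin S: x\in L_{j_{|x|}}\},\qquad E=\bigcup_{m<\infty}\{x\in L_{j_m}\setminus S:|x|\le m\}.$$
The next lemma follows the arguments of [KM24] and [BCJ99].

**Lemma 2.2.** *Uniformly in $S$, the set $D$ is decidable and infinite, and $E$ is c.e. On a good sample, $L_{j_\infty}\subseteq K$ and $D\subseteq E\subseteq K\setminus S$. If $K$ also has a tell-tale, then $E=K\setminus S$ and $K\setminus D$ is finite.*

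*Proof.* For finite $m$, the index $j_m$ is computable and nonincreasing in $m$, and it eventually equals $j_\infty$. So $D$ differs finitely from $L_{j_\infty}$, and $E\supseteq D\cup(L_{j_\infty}\setminus S)$. On a good sample, (1) gives $j_m\ge z$ for every $m\le\infty$. Hence the strings of $L_{j_m}$ of length at most $m$ lie in $K$. Finally, $S\subseteq L_{j_\infty}\subseteq K$ forces $L_{j_\infty}=K$ when $S$ contains a tell-tale. ∎

**From Enumerations to Distributions.** Following [Ang88], an enumeration $y=(y_1,y_2,\dots)$ of $L$ defines the valid distribution $\mathcal P_y=\sum_t2^{-t}\delta_{y_t}$. For a sequence $\sigma$ of $n\ge1$ strings, let $\Pr_\sigma$ denote probability when the algorithm receives $n$ i.i.d. draws from $(1-2^{-n})^{-1}\sum_{t\le n}2^{-t}\delta_{\sigma_t}$. A draw from $\mathcal P_y$ uses an index above $n$ with probability $2^{-n}$. Hence every event $\mathcal E$ satisfies
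$$\Big|\Pr_{S\sim\mathcal P_y^n}[\mathcal E]-\Pr\nolimits_{y_{\le n}}[\mathcal E]\Big|\le n2^{-n}. \tag{2}$$

If the occurrence of $\mathcal E$ can be certified by a finite computation, then $\Pr_\sigma[\mathcal E]$ is *lower semicomputable*: the relation $\Pr_\sigma[\mathcal E]>\theta$ is c.e. in $\sigma$, the rational $\theta$, and the parameters of $\mathcal E$. Indeed, one can enumerate the samples and finite coin sequences that certify $\mathcal E$.

## 3 Overview of Results

### 3.1 Results for Generation with Infinite Support

A string $u$ is *live* in $L$ if infinitely many strings of $L$ begin with $u$. Otherwise it is *dead*.

**Definition 4 (Computable Lookahead).** A collection $\mathcal L$ has *computable lookahead* if there is a computable $h:\mathbb N\to\mathbb N$ with the following property. For every $L\in\mathcal L$ and all but finitely many $u$ dead in $L$, every $x\in L$ with $u\preceq x$ has $|x|\le h(|u|)$.

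**Definition 5 (Closure under Prompting).** Let $L^u=\{x\in L:|x|<|u|\text{ or }u\preceq x\}$. A collection $\mathcal L$ is *closed under prompting* if $L^u\in\mathcal L$ whenever $L\in\mathcal L$ and $u$ is live in $L$.

The infinite members of any family closed under intersection with regular languages have this property.

**Theorem 3.1 (Dichotomy).** *Let $\mathcal L$ be effective.*

1. *If $\mathcal L$ has computable lookahead, then some token-by-token algorithm makes $\operatorname{supp}(G_n)$ an infinite subset of $K\setminus S$ at an exponential rate.*
2. *If $\mathcal L$ is closed under prompting and does not have computable lookahead, then every consistent token-by-token algorithm collapses totally on some $K\in\mathcal L$.*

**Theorem 3.2 (One Stack versus Two Counters).**

1. *The infinite context-free languages form an effective collection with computable lookahead.*
2. *There is a prefix-closed language $K_{\rm run}$, recognized by a deterministic real-time two-counter automaton, with the following property. For the effective collection consisting of $K_{\rm run}$ and the infinite regular languages, every consistent token-by-token algorithm collapses totally on $K_{\rm run}$. An oracle $A$ lets a consistent token-by-token algorithm avoid total collapse if and only if $A$ computes the halting problem.*

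The next theorem shows that the form of Definition 2 cannot be strengthened.

**Theorem 3.3 (Optimality).** *For every effective $\mathcal L$, there are a token-by-token algorithm and an infinite set $N\subseteq\mathbb N$ such that the following holds at an exponential rate. The support of $G_n$ is a subset of $K\setminus S$ with at least $n$ elements. If $n\in N$, the support is infinite, and it equals $K\setminus S$ when $K$ has a tell-tale.*

### 3.2 Results for Collections with Tell-Tales

**Theorem 3.4 (Separation).** *There is an effective collection $\mathcal L^\star$ of prefix-closed languages, uniformly decidable in polynomial time and each having a tell-tale of size at most one, such that:*

1. *Some algorithm outputs samplers with support $K\setminus S$ at an exponential rate.*
2. *Some algorithm outputs samplers, together with deciders for their supports, whose support is a cofinite subset of $K\setminus S$ at an exponential rate. No algorithm of this type achieves support $K\setminus S$ with probability tending to one for every valid $\mathcal P$.*
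3. *Every consistent token-by-token algorithm collapses totally on some $K\in\mathcal L^\star$.*

### 3.3 Results for Relaxations of Token-by-Token Generation

**Definition 6 (Decoder).** A *decoder* is a randomized machine that displays strings over time, with no halting requirement. Displaying a string also displays its prefixes. The *width* of a run is the supremum, over $\ell$, of the number of distinct strings of length $\ell$ that it displays. The run *succeeds* on $K$ if it displays infinitely many strings of $\operatorname{pref}(K)$.

Left-to-right writing has width one, whatever hidden computation it uses. It fails if it stalls or reaches a prefix with no valid completion. Beam search with $k$ beams has width at most $k$, and so does erasing a suffix at most $k-1$ times. In the next two theorems, algorithms output decoders, and probabilities include the decoder's coins.

**Theorem 3.5 (Bounded Width).** *For every $d\ge1$, there is an effective $\mathcal L^{(d)}\subseteq\mathcal L^\star$ such that, for every $k\ge1$,*
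$$\sup_{\text{algorithms}}\ \inf_{\mathcal P\text{ valid for }\mathcal L^{(d)}}\ \liminf_{n\to\infty}\ \Pr[\text{the run succeeds and has width at most }k]=\min\{1,k/d\}.$$
*In particular, for $\mathcal L^\star$ this quantity is $0$ for every $k$.*

**Theorem 3.6 (Unbounded Width).** *For $\mathcal L^\star$, the following hold.*

1. *If an algorithm succeeds with probability tending to one for every valid distribution, then a single valid $\mathcal P$ has $\limsup_n\Pr[\text{width}>k]=1$ for all $k$.*
2. *For every computable $b(n)\ge1$ tending to infinity, some algorithm has width at most $b(n)$ and succeeds at an exponential rate.*

## 4 Organization of the Rest of the Paper

Section 5 introduces commitments and proves Theorems 3.1–3.3. Section 6 constructs $\mathcal L^\star$ and proves Theorem 3.4. Section 7 uses the same construction to prove Theorems 3.5 and 3.6.

## 5 Proofs from Section 3.1 (Generation with Infinite Support)

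### 5.1 Commitments

Given a program $G$, we can try to simulate its first $\ell$ calls on all coin sequences, branching whenever a coin is read. We say that $G$ *commits to* $u$ if, for some $\ell\ge|u|$, this simulation terminates and every run that emits $\ell$ tokens begins with $u$. This relation is c.e. Consequently, for any fixed algorithm with output $G$,
$$q(\sigma,u)=\Pr\nolimits_\sigma[G\text{ commits to }u]$$
is lower semicomputable.

**Lemma 5.1.** *A token-by-token generator commits to $u$ if and only if all but finitely many strings of its support begin with $u$.*

*Proof.* If $G$ commits with parameter $\ell$, then all its outputs of length at least $\ell$ begin with $u$.

Conversely, take $\ell\ge|u|$ larger than the length of every exception. Every call halts on every coin sequence, so the simulation tree has no infinite branch. By Kőnig's lemma it is finite. A run that emits $\ell$ tokens has positive probability, and $G$ stops almost surely. So these tokens form a prefix of a string in the support. That string has length at least $\ell$, and hence begins with $u$. ∎

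**Lemma 5.2.** *Fix a consistent token-by-token algorithm and an enumeration $y$ of some $L\in\mathcal L$.*

1. *If all but finitely many strings of $L$ begin with $u$, then $q(y_{\le n},u)\to1$.*
2. *If $q(y_{\le n_s},u_s)\to1$ for some $n_s\to\infty$ and some strings $u_s$ dead in $L$, then the algorithm collapses totally on $L$.*

*Proof.* Under $\mathcal P_y$, with probability tending to one, $G_n$ is a token-by-token generator with support inside $L$. In the first case, such a generator commits to $u$ by Lemma 5.1. In the second, such a generator has finite support if it commits to $u_s$. Both claims now follow from (2). ∎

For $L\in\mathcal L$ and a nonempty finite sequence $\sigma$ of strings of $L$, define
$$U(L,\sigma)=\{u:\ q(\tau,u)>1-1/|\sigma|\text{ for some finite sequence }\tau\text{ over }L\text{ that extends }\sigma\}.$$
This set is c.e., uniformly in $\sigma$ and an index of $L$.

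**Lemma 5.3.** *Fix a consistent token-by-token algorithm and $L\in\mathcal L$.*

1. *For every $\sigma$, if $L^u\in\mathcal L$ and $u$ is longer than every entry of $\sigma$, then $u\in U(L,\sigma)$.*
2. *If the algorithm does not collapse totally on $L$, then for some $\sigma$ every member of $U(L,\sigma)$ is live in $L$.*

*Proof.* For the first claim, the entries of $\sigma$ lie in $L^u$. Extend $\sigma$ to an enumeration of $L^u\subseteq L$ and apply Lemma 5.2(1).

For the second, suppose that every $U(L,\sigma)$ contains a dead string. Let $\sigma_1$ consist of the first string of $L$. Given $\sigma_s$, choose a dead $u_s$ and an extension $\tau_s$ over $L$ with $q(\tau_s,u_s)>1-1/|\sigma_s|$. Obtain $\sigma_{s+1}$ by appending the $(s+1)$-st string of $L$ to $\tau_s$. The limit sequence enumerates $L$, and $|\sigma_s|\to\infty$. Lemma 5.2(2) gives total collapse on $L$. ∎

### 5.2 Proof of Theorem 3.1 (Dichotomy)

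**Part 1.** We may assume that $h$ is nondecreasing and $h(\ell)\ge\ell$. Let $m$ be the maximum of $n$ and the lengths in $S$, and put $g(\ell)=h(\max\{\ell,m\})$. The exceptional dead strings of $K$ have finitely many extensions in $K$ altogether. So, for all large $n$,
$$u\preceq x\in K\ \text{ and }\ |x|>g(|u|)\quad\Longrightarrow\quad u\text{ is live in }K. \tag{3}$$

Let $p_0$ be the empty string. Given $p_t$ of length $t$, proceed as follows.

1. For each $j\in V$, let $x^{(j)}$ be the first string of $L_j$ that extends $p_t$ and is longer than $g(t+1)$, if there is one.
2. Take the largest $j$ for which $x^{(j)}$ exists and lies in $I_j$. Set $x_{t+1}=x^{(j)}$, and let $p_{t+1}$ be its prefix of length $t+1$.

Existence in Step 1 is decidable: test whether some extension of $p_t$ of length $g(t+1)+1$ lies in $\operatorname{pref}(L_j)$.

Having emitted $p_t$, the generator carries out these steps. If no $j$ qualifies, it emits EOS. Otherwise, it emits the last token of $p_{t+1}$ and flips a coin. On heads, it uses its remaining steps to finish $x_{t+1}$. On tails, it continues from $p_{t+1}$. This is a token-by-token generator for every $S$.

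Suppose that $S$ is good and (3) holds. The string $p_0$ is live in $K$. If $p_t$ is live, then $x^{(z)}$ exists and lies in $I_z=K$. So the chosen index is at least $z$, and $x_{t+1}\in K$ by (1). Then $p_{t+1}$ is live by (3). By induction, the support is $\{x_1,x_2,\dots\}\subseteq K$. Since $|x_t|>\max\{t,m\}$, it is infinite and disjoint from $S$.

**Part 2.** Suppose that a consistent token-by-token algorithm collapses totally on no language of $\mathcal L$. We construct $h$.

Take an index $i$, a nonempty sequence $\sigma$ over $L_i$, and a string $u$ longer than all entries of $\sigma$. Run two searches in parallel:

- Wait for $u$ to appear in $U(L_i,\sigma)$. If this happens first, return $0$.
- Look for $\ell\ge|u|$ such that no extension of $u$ of length $\ell$ lies in $\operatorname{pref}(L_i)$. If this happens first, return $\ell$.

If $u$ is live, the first search ends, by closure under prompting and Lemma 5.3(1). If $u$ is dead, the second ends. So the returned value $f(i,\sigma,u)$ is always defined.

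List the pairs $(i,\sigma)$ effectively. Let $h(t)$ be the maximum of $f(i,\sigma,u)$ over the first $t$ pairs and all $u$ of length $t$ that are longer than the entries of $\sigma$, with $\max\emptyset=0$. Then $h$ is computable.

Fix $i$ and take $\sigma$ from Lemma 5.3(2). For a dead $u$, the first search never ends. Hence, for every sufficiently long dead $u$, all extensions of $u$ in $L_i$ are shorter than $f(i,\sigma,u)\le h(|u|)$. Thus $\mathcal L$ has computable lookahead. ∎

### 5.3 Proof of Theorem 3.2 (One Stack versus Two Counters)

**Part 1.** Membership, emptiness, and finiteness are decidable for context-free grammars, and a grammar for the intersection with a regular language can be computed [HU79]. So the grammars of infinite languages form an effective collection in which we can decide whether $u$ is dead in $L_i$. If it is, the second search of Section 5.2 bounds the lengths of its extensions. Let $h(t)$ be the largest such bound over $i\le t$ and dead $u$ of length $t$.

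**Part 2.** There is a deterministic two-counter machine $M$ for which the set of $j$ such that $M$ halts from counter values $(j,0)$ is Turing equivalent to the halting problem [Min67]. Let
$$K_{\rm run}=\{1^j0^t:\ j,t\ge0,\ M\text{ performs at least }t\text{ steps from }(j,0)\}.$$
This language is infinite and prefix-closed. An automaton recognizes it by counting the ones and then executing one instruction per zero.

The string $u_j=1^j0$ is live exactly when $M$ does not halt from $(j,0)$. In that case, $K_{\rm run}^{u_j}$ is the union of $u_j0^*$ and a finite set, so it belongs to the collection.

Suppose that a consistent token-by-token algorithm does not collapse totally on $K_{\rm run}$, and take $\sigma$ from Lemma 5.3(2). By both parts of that lemma, for all large $j$,
$$M\text{ does not halt from }(j,0)\iff u_j\in U(K_{\rm run},\sigma).$$
So non-halting is c.e., a contradiction. If the algorithm has an oracle $A$, the same argument shows that non-halting is c.e. in $A$. Then $A$ computes the halting problem.

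Conversely, a halting oracle decides whether $L_j=I_j$, and so computes $j_\infty$. By Lemmas 2.1 and 2.2, outputting a token-by-token generator for $L_{j_\infty}\setminus S$ gives an infinite subset of $K\setminus S$ on every good sample. ∎

### 5.4 Proof of Theorem 3.3 (Optimality)

For $i<j$ with $L_j\not\subseteq L_i$, let $\ell(i,j)$ be the least length of a string in $L_j\setminus L_i$. Define
$$a(n)=\min\big(\{n\}\cup\{j\le n:\ell(i,j)=n\text{ for some }i<j\}\big).$$
This function is computable. It tends to infinity, since each pair $(i,j)$ affects only one $n$. Hence $N=\{n:a(n')\ge a(n)\text{ for all }n'\ge n\}$ is infinite. Moreover,
$$n\in N,\quad i<j<a(n),\quad L_j\not\subseteq L_i\quad\Longrightarrow\quad \ell(i,j)<n. \tag{4}$$
Otherwise, $n'=\ell(i,j)\ge n$ would satisfy $a(n')\le j<a(n)$.

The algorithm takes the largest $j\in V$ with $j<a(n)$ such that $L_j$ and $I_j$ agree up to length $n$. Let $C=L_j\setminus S$. For $p\in\operatorname{pref}(C)$, let $c(p)$ be the first extension of $p$ in $C$. Call such a $p$ *safe* if $c(p')\in I_j$ for all $p'\preceq p$. Let $B$ be the set of safe strings in $C$, or $B=\emptyset$ if there is no such $j$.

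Every $x\in B$ has $x=c(x)\in I_j$. Prefixes of safe strings are safe. If $p$ is safe, then so is $c(p)$, because $c(p')=c(p)$ whenever $p\preceq p'\preceq c(p)$. Therefore $\operatorname{pref}(B)$ is the set of safe strings, which is decidable. Using Lemma 2.1, the algorithm outputs a token-by-token generator whose support is $B$ together with the first $n$ strings of $D$.

Suppose that $S$ is good and $a(n)>z$. Then $j\ge z$, so the support lies in $K\setminus S$ by (1) and Lemma 2.2. If $n\in N$, then (4) gives $L_j=I_j$, and so $B=L_j\setminus S$ is infinite. If $K$ also has a tell-tale, then $S\subseteq L_j\subseteq K$ gives $L_j=K$. ∎

## 6 Proofs from Section 3.2 (Collections with Tell-Tales)

### 6.1 The Collection $\mathcal L^\star$

Let $W_1,W_2,\dots$ be a standard list of the c.e. sets of pairs $(u,\sigma)$, where $u$ is a string and $\sigma$ is a finite sequence of strings. The collection has one *block* for each $e$.

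Block $e$ has *root* $r=1^e0$. Its *markers* are $r$ and the strings that begin with $r$ and end in $1$. The *depth* of a marker is the number of ones after its first zero. The *children* of $u$ are the markers $u0^a1$ with $a\ge0$. Every string beginning with $r$ can be written uniquely as $v0^a$ with $v$ a marker.

We build a set $T$ and a sequence $y$ while maintaining a stack of markers, each a child of the one below it.

> **Construction of block $e$.** Start with the stack $(r)$, with $T=\operatorname{pref}(\{r\})$, and with $y_1,\dots,y_{|r|}$ all equal to the empty string. In each round $t>|r|$:
>
> 1. A marker $u\ne r$ on the stack is *flagged* if, within $t$ steps, the enumeration of $W_e$ lists $(u,y_{\le n})$ for some $|u|\le n<t$. If there is a flagged marker, remove the lowest one and everything above it. Otherwise, push the child of length $t$ of the top marker.
> 2. For each $v$ on the stack, add $v0^{t-|v|}$ to $T$.
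> 3. Let $y_t$ be the first string of $T$ that is comparable with the top marker and is not among $y_1,\dots,y_{t-1}$.

Step 3 is possible because Step 2 adds a new extension of the top marker. By induction, $T$ and each set $\{y_1,\dots,y_t\}$ are prefix-closed, and $|y_t|\le t$. A removed marker never returns, since a marker can be pushed only in the round equal to its length.

For every marker $u$ that is ever on the stack, define
$$L_u=\{y_1,\dots,y_{|u|}\}\ \cup\ \{x\in T: x\text{ is comparable with }u\}\ \cup\ u0^* .$$
Let $\mathcal L^\star$ consist of these languages, over all blocks. Each $L_u$ is infinite and prefix-closed, and all but finitely many of its strings begin with $u$. Running the construction through round $\max\{|u|,|x|\}$ decides whether $u$ is ever on the stack and whether $x\in L_u$. This takes time polynomial in $|u|+|x|$. In particular, $\mathcal L^\star$ is effective.

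Call a marker *permanent* if it is on the stack from some round on. Ancestors of permanent markers are permanent. Call $u\ne r$ *triggered* if $(u,y_{\le n})\in W_e$ for some $n\ge|u|$. A triggered marker is not permanent, since it would eventually be flagged.

**Lemma 6.1.** *Every language of $\mathcal L^\star$ has a tell-tale of size at most one.*

*Proof.* Suppose $L_v\subseteq L_u$ with $v\ne u$. For large $a$, the string $v0^a\in L_u$ lies neither in $u0^*$ nor among $y_1,\dots,y_{|u|}$. So it belongs to $T$ and extends $u$. Thus $v$ is a permanent proper descendant of $u$.

If $u$ has no permanent child, the empty set is therefore a tell-tale. Otherwise, let $u'$ be its unique permanent child, and let $x=u0^{|u'|-|u|}\in L_u$. This string is incomparable with $u'$. For $t<|u'|$, the string $y_t$ is shorter than $x$, and for $t\ge|u'|$, it is comparable with $u'$. So $x$ never occurs in $y$. Every $v$ as above extends $u'$, and hence $x\notin L_v$. Thus $\{x\}$ is a tell-tale. ∎

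**Lemma 6.2.** *Suppose that a block has finitely many permanent markers, and let $u$ be the deepest one. Then:*

1. *Infinitely many children of $u$ are triggered.*
2. *The sequence $y$ enumerates $L_u$.*
3. *Every child of $u$ is dead in $L_u$, and $u000\cdots$ is the only infinite word whose prefixes all lie in $L_u$.*

*Proof.* Neither $u$ nor its ancestors are ever flagged. So whenever a round starts with $u$ on top, a new child is pushed. This child is later removed, necessarily because it is itself flagged. After its removal, $u$ is on top again. This proves the first claim, and shows that $u$ is on top in Step 3 infinitely often.

Since $u$ is permanent, $u0^*\subseteq T$, and every $y_t$ with $t\ge|u|$ is a string of $T$ comparable with $u$. So all entries of $y$ lie in $L_u$. Whenever $u$ is on top, Step 3 lists the first unlisted string of $T$ comparable with $u$. Each such string has finitely many predecessors, so it is eventually listed. This proves the second claim.

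Finally, $L_u\subseteq T$, and extensions of a child $v$ enter $T$ only during the finitely many rounds in which $v$ is on the stack. So $v$ is dead. An infinite word whose prefixes lie in $L_u$ must begin with $u$ and avoid every child of $u$. ∎

### 6.2 Proof of Theorem 3.4 (Separation)

**Part 3.** Fix a consistent token-by-token algorithm. Let $W$ contain $(u,\sigma)$ if $u$ has depth at least two, or if $u$ has depth one and $q(\sigma,u)>1-1/|u|$. This set is c.e., and its definition does not refer to a particular block. Choose $e$ with $W_e=W$.

In block $e$, permanent markers have depth at most one. Suppose that the deepest one, $u$, has depth one. By Lemmas 6.2(2) and 5.2(1), $q(y_{\le n},u)\to1$. Then $u$ is triggered, a contradiction.

So the deepest permanent marker is $r$. By Lemma 6.2, $y$ enumerates $L_r$, and infinitely many dead children $v$ satisfy $q(y_{\le n_v},v)>1-1/|v|$ for some $n_v\ge|v|$. Lemma 5.2(2) gives total collapse on $L_r$.

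**Parts 1 and 2.** An infinite c.e. set is the support of the sampler that outputs its $t$-th enumerated element with probability $2^{-t}$. By Lemmas 6.1 and 2.2, the samplers for $E$ and $D$ give the two positive claims.

Suppose that an algorithm supplying deciders achieved support $K\setminus S$ with probability tending to one. As in [KMV25, Section 6.2], find the least $j\le n$ such that $L_j$ agrees with $\operatorname{supp}(G_n)\cup S$ up to length $n$. For large $n$, we have $L_j=K$ whenever the support is correct. Outputting a token-by-token generator for $L_j\setminus S$ now contradicts Part 3. ∎

**Remark 1 (Generation in the Limit).** Theorems 3.1–3.4 also hold for deterministic algorithms on adversarial enumerations. There, total collapse means finite support at infinitely many steps of some enumeration. For the upper bounds, every enumeration eventually gives good samples. For the lower bounds, let $q(\sigma,u)\in\{0,1\}$ indicate whether the output on $\sigma$ itself commits to $u$, and omit (2).

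## 7 Proofs from Section 3.3 (Relaxations of Token-by-Token Generation)

Fix an algorithm that outputs decoders. Under $\Pr_\sigma$, consider the earliest $k$ distinct strings of length $|\sigma|$ that the run displays, or all of them if there are fewer. Let $w_k(\sigma,u)\in[0,k]$ be the expected number of these that begin with $u$. The count never decreases during a run, so $w_k$ is lower semicomputable. The same is true of $\Pr_\sigma[\text{width}>k]$.

**Lemma 7.1.** *Let $u$ be as in Lemma 6.2, let $v$ be a child of $u$, and let $|\sigma|\ge|v|$. Then*
$$\Pr\nolimits_\sigma[\text{the run succeeds on }L_u\text{ and has width at most }k]\le w_k(\sigma,u)-w_k(\sigma,v).$$

*Proof.* The right side is the expected number of counted strings that begin with $u$ but not with $v$. In a successful run, the displayed strings of $L_u$ form an infinite prefix-closed set. By Kőnig's lemma and Lemma 6.2(3), this set contains $u0^{|\sigma|-|u|}$. If the width is at most $k$, this string is counted. It begins with $u$ and not with $v$. ∎

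### 7.1 Proof of Theorem 3.5 (Bounded Width)

Compute an index $e(c,d)$ of the set $W_c\cup\{(u,\sigma):u\text{ has depth at least }d\}$. Let $\mathcal L^{(d)}$ be the union of the blocks $e(c,d)$ over all $c$. In these blocks, permanent markers have depth less than $d$.

**Impossibility.** Let $W_c$ contain $(u,\sigma)$ if $u$ has depth $i$ and $w_k(\sigma,u)>k(1-i/d)$. Let $u$ be the deepest permanent marker of block $e(c,d)$, and let $i<d$ be its depth. Then
$$w_k(y_{\le n},u)\le k(1-i/d)\qquad\text{for all }n\ge|u|.$$
This is trivial if $i=0$, and otherwise holds because $u$ is not triggered. For each of the infinitely many triggered children $v$, some $n_v\ge|v|$ satisfies
$$w_k(y_{\le n_v},v)\ge k(1-(i+1)/d).$$
This is trivial if $i+1=d$, and otherwise follows from the definition of $W_c$. The distribution $\mathcal P_y$ is valid for $L_u$. By Lemma 7.1 and (2), the probability of success with width at most $k$ is at most $k/d+o(1)$ along the sample sizes $n_v$.

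**Algorithm.** With probability tending to one, some sample string contains a zero. This reveals the root, and hence the block and its set $T$. If some $x\in S$ lies outside $T$, the decoder writes $x000\cdots$. Otherwise, it picks a uniformly random set of $\min\{k,d\}$ depths from $\{0,\dots,d-1\}$. It writes $v000\cdots$ in parallel for every marker $v$ of a chosen depth that is on the stack after round $n$.

Let the target be $L_u$. If $u$ is not permanent, then $L_u\setminus T$ is a nonempty subset of $u0^*$. So the first rule applies, and succeeds, with probability tending to one. If $u$ is permanent, then $L_u\subseteq T$, and $u$ is on the stack for all $n\ge|u|$. Its depth is chosen with probability $\min\{1,k/d\}$. ∎

### 7.2 Proof of Theorem 3.6 (Unbounded Width)

**Part 1.** For a marker $u$ of depth $i\ge1$, let $k=k(u)$ be the length of the depth-one marker that is a prefix of $u$. Let $W$ contain $(u,\sigma)$ if either

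- $i=1$ and $\Pr_\sigma[\text{width}>k]>1-1/k$, or
- $i\ge2$ and $w_k(\sigma,u)>k-(i-1)/(2k)$.

Consider a block with $W_e=W$. All its permanent markers of positive depth share one value of $k$. They have depth at most $2k^2+1$, since beyond that depth the second threshold is negative. So there is a deepest permanent marker $u$.

Suppose that $u$ has depth $i\ge1$. Then $w_k(y_{\le n},u)\le k-(i-1)/(2k)$ for all $n\ge|u|$. Each triggered child $v$ has $w_k(y_{\le n_v},v)>k-i/(2k)$ for some $n_v\ge|v|$. By Lemma 7.1,
$$\Pr\nolimits_{y_{\le n_v}}[\text{success on }L_u\text{ and width}\le k]<\frac1{2k}.$$
On the other hand, the permanent marker of depth one is not triggered, so $\Pr_{y_{\le n_v}}[\text{width}\le k]\ge1/k$. By (2), the failure probability under $\mathcal P_y$ is at least $1/(2k)-o(1)$ along the sizes $n_v$. This contradicts the assumption on the algorithm.

Hence $u=r$. Its triggered children give, for infinitely many $k$, a size $n_k\ge k$ with $\Pr_{y_{\le n_k}}[\text{width}>k]>1-1/k$. By (2), the distribution $\mathcal P_y$ has the required property.

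**Part 2.** If the $j$-th language of $\mathcal L^\star$ is $L_u$, let $\pi_j=u000\cdots$. For $\ell=1,2,\dots$, the decoder finds the largest $j\in V$ with $j\le b(n)$ such that the length-$\ell$ prefix of $\pi_j$ lies in $I_j$. It displays this prefix, or stops if there is no such $j$.

Each $I_j$ is prefix-closed, so the chosen index never increases. The decoder thus backtracks at most $b(n)-1$ times and has width at most $b(n)$. If $S$ is good and $b(n)\ge z$, then $z$ qualifies for every $\ell$. By (1), the decoder then displays a string of $K$ of every length, and never displays an invalid string. ∎
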